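# Overfitting and Regret in the Prediction of Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary decision rule chosen to maximize sample utility looks better than the best rule in its class in sample, and does worse out of sample. In regular smooth problems this bias and this regret are asymptotically equal, which is the basis of Akaike's criterion. We find the relation that replaces the equality. For i.i.d. data, bounded utility and any VC class of rules, the expected gap between in sample and out of sample utility is minus twice the slope of expected in sample utility against $\log n$. The error is a vanishing fraction of the gap plus $(\log n)^{O(1)}/n$, and no identification, smoothness or margin condition is needed. Hence, if the bias is regularly varying with index $-\alpha>-1$, regret is asymptotically $2\alpha-1$ times the bias. At the usual cube root rate the bias is three times the regret. We establish regular variation under a tameness condition and a local covering condition, and verify these for polynomial models whose parameters need not be identified. Under the same conditions the utility gain between two equally good nested models has a limit distribution, which yields a test that adapts to the unknown rate.

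## 1 Introduction

Forecasters who make binary decisions often choose a rule by maximizing its average utility in a sample. This is the maximum score method of Manski (1975), extended to general preferences and functional forms by Elliott and Lieli (2013). The maximized value overstates what the model can deliver, while the fitted rule delivers less than the model could. A forecaster comparing specifications needs to know the size of both errors.

Elliott and Lieli show, under conditions that make the optimal rule unique, that both errors are of smaller order than $n^{-1/2}$. They therefore vanish from the first order theory. So does the utility gain between two equally good nested models, and their specification test restores a nondegenerate limit by discarding observations at random. Yet in their simulations overfitting is large, and larger than for maximum likelihood.

For smooth criteria the bias and the regret are asymptotically equal, so the correct penalty is twice the bias. This factor of two underlies the criterion of Akaike (1973) and the slope heuristics surveyed by Arlot (2019). Watanabe (2010) found corresponding identities for Bayesian estimation of unidentified smooth models.

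For the discontinuous criterion of binary prediction, the general results are inequalities. Su (2021) bounds the overfitting of maximum utility estimators. Massart and Nédélec (2006), Kitagawa and Tetenov (2018) and Luedtke and Chambaz (2020) bound regret, and Boucheron and Massart (2011) prove concentration of the in sample gain. Exact limits are available at a regular, identified optimum (Kim and Pollard 1990, Crippa 2025). The recent preprint [27] obtains rates of distributional approximation for maximum score by comparing expected maxima across sample sizes. The closest antecedent of our results concerns the limit process for a single threshold. For Brownian motion minus $t^2$, the expected maximum is three times the second moment of its location (Groeneboom 2011, Janson 2013).

We show that this Brownian identity is one case of a law that holds for every class of rules of finite Vapnik–Chervonenkis (VC) dimension, every bounded utility function and every i.i.d. population. If $I_n$ is expected in sample utility, then

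$$\text{expected out of sample utility}\;\approx\; I_n+2n\,\frac{dI_n}{dn}.$$

Proposition 1 gives a finite sample version. Its error is negligible relative to the correction unless that correction is already within logarithmic factors of $1/n$, a scale at which the law can fail. If the bias varies regularly like $n^{-\alpha}$ with $\alpha<1$, Akaike's factor $2$ thus becomes $2\alpha$.

We then ask when the bias follows a power law. For polynomial rules and analytic populations on a compact semialgebraic support, either the bias is at most $n^{-1+o(1)}$, or it has an exponent $\alpha<1$ and the factor $2\alpha$ is correct on logarithmic average over sample sizes. The model may be misspecified. When $\alpha>1/2$, a local covering condition upgrades the average to a limit. It also gives a consistent estimate of the penalty and an analog of Wilks' theorem for nested models. These results cover correctly specified polynomial rules of unnecessarily high degree, where the parameters are unidentified and the usual cube root theory does not apply.

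Section 2 states the general law. Section 3 treats rates, limit distributions and testing, and Section 4 applies the results to polynomial rules. Section 5 concludes. Proofs are in the Appendix.

## 2 The Forecasting Framework and General Results

The outcome is $Y\in\{-1,1\}$, the covariates are $X\in\mathbb R^k$, and $p(x)=P(Y=1\mid X=x)$. Preferences are summarized by a stake $b(x)>0$ and a cutoff $c(x)\in(0,1)$. A model is a family of rules $a_\theta(x)=\operatorname{sign}[h(x,\theta)]$, $\theta\in\Theta$, where $\operatorname{sign}(0)=-1$. Put $w(y,x)=b(x)[y+1-2c(x)]$. Up to a positive affine transformation, expected and sample utility are

$$S(\theta)=E[w(Y,X)a_\theta(X)],\qquad S_n(\theta)=n^{-1}\sum_{i=1}^n w(Y_i,X_i)a_\theta(X_i).$$

The maximum utility estimator $\hat\theta_n$ is any measurable maximizer of $S_n$. Write $S^*=\sup_\theta S(\theta)$ and $R(\theta)=S^*-S(\theta)$, and define

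$$I_n=E\max_\theta S_n(\theta),\qquad B_n=I_n-S^*,\qquad R_n=ER(\hat\theta_n),\qquad D_n=B_n+R_n .$$

We call $B_n$ the *bias*, $R_n$ the *regret* and $D_n$ the *optimism*. The optimism is the amount to subtract from in sample utility to obtain out of sample utility on average.

**Condition 1** *(i) The observations are i.i.d. on a complete probability space, and $|w|\le1$. (ii) $\Theta$ is a Borel subset of a Euclidean space, $h$ is Borel, and the rules have VC dimension at most $V$, where $1\le V<\infty$.*

For bounded utility, $|w|\le1$ is a choice of units. Throughout, $L=V\log n$.

**Proposition 1** *There are universal constants $c_0,C>0$ such that, under Condition 1, for every $n\ge3$ and every $\eta\in(0,c_0/L]$ with $\eta n$ an integer,*

$$\left|D_n-\frac{2}{\eta}\left(I_{(1-\eta)n}-I_n\right)\right|\le C\left(L\eta\,D_n+\frac{L}{\eta^5n}\right).\tag{1}$$

For fixed $V$ and $\eta$ of order $(\log n)^{-2}$, the right side is $O(D_n/\log n+(\log n)^{11}/n)$, uniformly over distributions. The optimal rule need not exist or be unique, and $X$ need not have a density. The proof uses only the boundedness of $w$, so it also covers empirical welfare maximization with known, bounded weights.

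The result has a geometric reading. Plot $I_n$ against $n^{-1/2}$. The curve meets the vertical axis at $S^*$, and its tangent at $n$ meets the axis approximately at the expected out of sample utility. If the sampling error were exactly $n^{-1/2}$ times a fixed Gaussian process, this would be the envelope theorem.

Two obstacles separate that observation from (1). First, the Gaussian approximation must be accurate relative to $B_n$, whose order is unknown and may be set by rare selections of distant rules. Second, the curve might have kinks. Lemmas 2 and 1 respectively remove these obstacles.

An additive error of order $1/n$ is unavoidable. Let $X$ be uniform on $[0,1]$, let $Y=\operatorname{sign}(X-1/2)$ and $w=Y$, and fit the smallest maximizing threshold in $[0,1]$. Then $I_n=1$ for all $n$, while $R_n$ is of order $1/n$.

Recall that $B_n$ is regularly varying with index $-\alpha$ if $B_{\lfloor tn\rfloor}/B_n\to t^{-\alpha}$ for every $t>0$.

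**Proposition 2** *Fix a model and distribution satisfying Condition 1, with $B_n\ge(\log n)^{12}/n$ for all $n\ge n_0\ge3$. Then:*

*(a) as $N\to\infty$,*

$$\log(1/B_N)\sim\frac12\sum_{n=n_0}^N\frac1n\left(1+\frac{R_n}{B_n}\right);$$

*(b) $B_n$ is regularly varying with index $-\alpha$ if and only if $R_n/B_n\to2\alpha-1$.*

In (b), the division of optimism between bias and regret depends on the rate alone. The number of parameters, the preferences and the distribution of $X$ matter only through $\alpha$.

To illustrate, consider a weighted average of in sample utility and the holdout utility of a rule fitted to half of the data. It is unbiased for $ES(\hat\theta_n)$ when the weight on the holdout is $D_n/(B_n+R_{\lfloor n/2\rfloor})$. Under (b) this weight tends to

$$\frac{2\alpha}{1+2^\alpha(2\alpha-1)}.$$

At the smooth exponent $\alpha=1$ the formula gives $2/3$, close to the weight $0.632$ in the related bootstrap estimator of Efron (1983). At the cube root exponent $\alpha=2/3$ it gives $0.872$.

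## 3 Comparing Binary Prediction Models

### 3.1 Power Laws and Limit Distributions

Measure the distance between rules by $d(\theta,\theta')^2=E[w^2(a_\theta-a_{\theta'})^2]$. Let $\Theta(\rho)=\{\theta:R(\theta)\le\rho\}$, and let $r(\rho)$ be its $d$-diameter.

The next condition excludes oscillation across scales. It refers to o-minimal structures on the real field. These are systems of "definable" sets that include the semialgebraic sets and are closed under Boolean operations, products and projections, and in which every definable subset of the line is a finite union of points and intervals. A function is definable if its graph is. Section 4 gives primitive sufficient conditions.

**Condition 2** *(Tameness) $\Theta$ is semialgebraic. For each $\eta>0$ there are functions $\tilde R$ and $\tilde d$, definable in a common o-minimal structure, with $e^{-\eta}R\le\tilde R\le e^\eta R$ and $e^{-\eta}d\le\tilde d\le e^\eta d$.*

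**Proposition 3** *Under Conditions 1 and 2, $\beta=\lim_{\rho\downarrow0}\log r(\rho)/\log\rho$ exists in $[0,\infty]$, with $\beta=\infty$ if $r$ vanishes near zero. If $\beta\ge1/2$, then $B_n\le n^{-1+o(1)}$. If $\beta<1/2$ and $\alpha=1/(2-2\beta)$, then $B_n=n^{-\alpha+o(1)}$ and, for a sufficiently large $n_0$,*

$$\frac1{\log N}\sum_{n=n_0}^N\frac1n\,\frac{R_n}{B_n}\to2\alpha-1 .$$

For ordinary limits we bound the complexity of the set of nearly optimal rules relative to its own size.

**Condition 3** *(Local covering) $0<\beta<1/2$, and there is a constant $C_1$ such that, for all $\rho>0$ and $\varepsilon\in(0,1)$, the set $\Theta(\rho)$ is covered by $(C_1/\varepsilon)^{C_1}$ balls of $d$-radius $\varepsilon r(\rho)$.*

Let a semialgebraic set $\Theta_1\subset\Theta$ describe a smaller model. The analog of the likelihood ratio statistic is

$$\Delta_n=\max_{\Theta}S_n-\max_{\Theta_1}S_n ,$$

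and the null hypothesis is $H_0:\sup_{\Theta_1}S=S^*$. The symbols $B_n$, $R_n$ and $\alpha$ continue to refer to the larger model.

**Proposition 4** *Under Conditions 1–3, (a) $B_n$ is regularly varying with index $-\alpha$, and $R_n/B_n\to2\alpha-1$; (b) under $H_0$, $\Delta_n/B_n$ converges in distribution to a finite nonnegative random variable $\Delta$.*

The limit can have an atom at zero, since the larger model may add nothing at the leading order.

### 3.2 Estimating the Penalty and Testing

Neither $\alpha$ nor the slowly varying factor in $B_n$ needs to be known. Choose $K\to\infty$ with $\log K=O(\sqrt{\log n})$, for example $K=\log n$. Put $m=\lfloor n/K\rfloor$ and $m'=\lfloor n/K^2\rfloor$. For $j\in\{m,m'\}$, let $\bar B_j$ be the average maximized utility over all subsamples of size $j$, minus $\max_\Theta S_n$. Define

$$\hat s=\min\{\bar B_m/\bar B_{m'},\,K^{-1/2}\},\qquad \hat B_n=\hat s\bar B_m,\qquad \hat\alpha=-\frac{\log\hat s}{\log K},$$

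taking $\hat s=K^{-1/2}$ if $\bar B_{m'}=0$. Let $\hat q$ be the $(1-\tau)$-quantile of $\Delta_m$ across subsamples of size $m$, where $0<\tau<1$. For a fixed $\epsilon\ge0$, reject $H_0$ when

$$\Delta_n>\hat s\hat q+\epsilon\hat B_n.\tag{2}$$

Subsampling with an estimated rate is due to Bertail, Politis and Romano (1999). Delgado, Rodríguez-Poo and Wolf (2001) use subsampling for identified maximum score coefficients.

**Proposition 5** *(a) Under Conditions 1–3, $\hat\alpha\to_p\alpha$, $\hat B_n/B_n\to_p1$ and $2\hat\alpha\hat B_n/D_n\to_p1$.*

*(b) Under Conditions 1–3 and $H_0$, test (2) has asymptotic rejection probability at most $\tau$ for every $\epsilon>0$. With $\epsilon=0$ the rejection probability tends to $\tau$, provided $\Delta$ has no atom at or above its $(1-\tau)$-quantile.*

*(c) Consider a sequence of distributions satisfying Condition 1. Suppose both models have bias at most $C_2j^{-\gamma}$ at every sample size $j$, for fixed $C_2$ and $\gamma\in[1/2,1]$. If $S^*-\sup_{\Theta_1}S\ge m^{-\gamma}$, the rejection probability tends to one.*

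Part (a) makes $\max S_n-2\hat\alpha\hat B_n$ a counterpart of Akaike's criterion. With $\gamma=2/3$ and $K=\log n$, part (c) gives power against utility gaps of order $(\log n/n)^{2/3}$. The randomized test of Elliott and Lieli has a critical value of order $n^{-1/2}$.

## 4 Polynomial Specifications

In this section Condition 1(i) holds, $\Theta$ is semialgebraic, $h$ is a polynomial in $(x,\theta)$, and $X$ has a density supported on a compact semialgebraic set $\mathcal X$. Condition 1(ii) then holds automatically.

**Proposition 6** *(a) Condition 2 holds if the density of $X$ and the functions $p,b,c$ are globally subanalytic on $\mathcal X$. This is the case, for example, when they extend analytically to a neighborhood of $\mathcal X$. The model may be misspecified.*

*(b) Suppose instead that the density, $b$ and $c$ are continuous and positive on $\mathcal X$, and that*

$$p(x)-c(x)=v(x)h_0(x),$$

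*where $v$ is continuous and positive and $h_0$ is a nonconstant polynomial. Suppose the model contains $\operatorname{sign}[h_0+t]$ for all $t$ near zero, and $P(|h_0(X)|\le t)>0$ for all $t>0$. Then this probability is $t^{\kappa+o(1)}$ as $t\downarrow0$ for some $\kappa\in(0,\infty)$, Conditions 2 and 3 hold, and*

$$\alpha=\frac{1+\kappa}{2+\kappa},\qquad \frac{B_n}{R_n}\to\frac{2+\kappa}{\kappa}.$$

If the zero set of $h_0$ meets the interior of $\mathcal X$ and the gradient does not vanish on it, then $\kappa=1$. The bias is then asymptotically **three times** the regret, however many redundant terms the fixed model contains. For a scalar covariate and $h_0(x)=x^3$, with zero in the interior of $\mathcal X$, the ratio is seven.

Condition 3 can also hold under misspecification. Suppose $d^2$ is comparable to Euclidean distance on some $\Theta(\rho)$, and $R(\theta)$ is comparable to $\|\theta-\theta^*\|^2$ there, for an interior point $\theta^*$. Euclidean covering gives Condition 3 with $\beta=1/4$. In the setting of (a) the ratio is then again three.

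With a single crossing point the test statistic is asymptotically pivotal. For a two-sided Brownian motion $W$, put

$$\mathcal M_j=\sup_{t_1\le\dots\le t_{2j+1}}\sum_{i=1}^{2j+1}(-1)^{i+1}\left[W(t_i)-t_i^2\right].$$

**Proposition 7** *In Proposition 6(b), let $\mathcal X$ be an interval and $h_0(x)=x-x_0$ with $x_0$ interior. Compare all polynomials of degree at most $2j+1$, $j\ge1$, with those of degree at most one. Then*

$$\Delta_n/\hat B_n\to_d(\mathcal M_j-\mathcal M_0)/E\mathcal M_j .$$

*The limit is almost surely positive and has no atoms. Hence test (2) with $\epsilon=0$ has limiting rejection probability $\tau$.*

The simulations of Elliott and Lieli give a rough comparison with the three to one law. In their Table 1 the cubic maximum utility rule earns 226.0 percent of the benchmark utility in sample and 67.1 percent out of sample. The ratio of excess to shortfall is 3.8, and it is 3.4 under their second set of preferences. The corresponding ratios in their Table 2 are 1.9 and 2.1. With 75 and 500 observations, these figures are only suggestive.

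## 5 Conclusion

For i.i.d. data, bounded utility and any VC class, the in sample learning curve determines expected out of sample utility up to the error in (1). When the bias follows a power law slower than $1/n$, its exponent fixes the ratio of regret to bias. Under tameness and local covering, the resulting penalty can be estimated, and nested models can be compared on the scale of the bias.

We have not optimized the logarithms in (1) or treated serial dependence, and the size statements are for fixed distributions. Under tameness alone we prove convergence of $R_n/B_n$ only on logarithmic average. We do not know whether it always converges when $\alpha<1$.

## 6 Appendix: Proofs

Constants $C$ may change from line to line. They are universal through the proof of Proposition 1. We use Dudley's entropy bound and the bound of Haussler (1995): under any probability measure, at most $(C/\varepsilon)^{CV}$ rules suffice to match every rule up to disagreement probability $\varepsilon$. For Potter's bounds and asymptotic inverses of regularly varying functions, see Bingham, Goldie and Teugels (1987, Section 1.5).

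By total boundedness, some sequence of rules with $R\to0$ converges almost surely to a rule $a^*$. Put $f_\theta=w(a_\theta-a^*)$, so that $Pf_\theta=-R(\theta)$. Let $P_n$ be the empirical measure. Let $G$ be the centered Gaussian process with continuous paths and $\operatorname{Cov}(Gf,Gf')=\operatorname{Cov}(f,f')$. Define

$$Z_n=\sup_\theta P_nf_\theta,\qquad M(\sigma)=E\sup_\theta[\sigma Gf_\theta-R(\theta)].$$

Both suprema are almost surely nonnegative, $EZ_n=B_n$, and $M$ is convex.

In the first two lemmas, $H(x)=\max(0,x_1,\dots,x_N)$ and $\mu\in\mathbb R^N$ is arbitrary. The vector $g$ is centered Gaussian with standard deviations $s=(s_j)$, and $\ell\ge1$ satisfies $e^\ell\ge(N+1)(1+\max_js_j)$.

**Lemma 1** *(a) The function $\varepsilon\mapsto\log[1+EH(g+\mu+\varepsilon s)]$ is $C\sqrt\ell$-Lipschitz. (b) The function $\phi(\lambda)=EH(\lambda g+\mu)$ is differentiable and nondecreasing on $(1/2,2)$, and $\log(1+\phi')$ is $C\ell$-Lipschitz there.*

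**Proof** Add a coordinate with $g_0=\mu_0=s_0=0$.

(a) Let $J$ maximize $g_j+\mu_j$. The derivative of $EH(g+\mu+\varepsilon s)$ is almost everywhere the expected value of $s_j$ at the maximizing index. Since $\mu$ is arbitrary, it suffices to show

$$Es_J\le C\sqrt\ell\,[1+EH(g+\mu)].$$

Let $\tilde g$ be an independent copy of $g$. For $t\in(0,1)$, the vector $\sqrt{1-t^2}\,g+t\tilde g$ has the law of $g$. Evaluate it at $J$ and use $g_J+\mu_J\ge0$ to get

$$EH(g+\mu)\ge tE(\tilde g_J)_+-t^2E(g_J)_+ .$$

Here $E(\tilde g_J)_+\ge Es_J/3$. With $z=\sqrt{2\ell}$,

$$E(g_J)_+\le zEs_J+\sum_jE(g_j-zs_j)_+\le zEs_J+1.$$

Taking $t=1/(6z)$ proves the claim.

(b) First let $(g_1,\dots,g_N)$ be nonsingular. Then $\Phi=E\max_{0\le j\le N}(\lambda g_j+\mu_j)$ is smooth in $(\lambda,\mu_0,\dots,\mu_N)$, and $\partial\Phi/\partial\mu_j$ is the probability that $j$ is the maximizer. For $j\ne l$ put

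$$\omega_{jl}=-\frac{\partial^2\Phi}{\partial\mu_j\partial\mu_l},\qquad s_{jl}^2=\operatorname{Var}(g_j-g_l),\qquad z_{jl}=\frac{|\mu_j-\mu_l|}{\lambda s_{jl}}.$$

Raising $\mu_l$ by $t$ displaces $j$ only if $j$ led $l$ by at most $t$. Hence

$$0\le\omega_{jl}\le e^{-z_{jl}^2/2}/(\lambda s_{jl}).$$

The rows of the Hessian in $\mu$ sum to zero, so its quadratic form is $\sum_{j<l}\omega_{jl}(x_j-x_l)^2$. Gaussian integration by parts, and homogeneity of degree one in $(\lambda,\mu)$, give respectively

$$\phi'(\lambda)=\lambda\sum_{j<l}\omega_{jl}s_{jl}^2,\qquad \phi''(\lambda)=\lambda^{-2}\sum_{j<l}\omega_{jl}(\mu_j-\mu_l)^2=\sum_{j<l}\omega_{jl}s_{jl}^2z_{jl}^2 .$$

Pairs with $z_{jl}^2\le8\ell$ contribute at most $16\ell\phi'$ to $\phi''$. The others contribute at most $C(N+1)^2e^{-2\ell}\max_js_j\le C$. Thus $0\le\phi''\le C\ell(1+\phi')$.

For singular $g$, approximate by nonsingular vectors. Derivatives of convex functions converge wherever the limit is differentiable. The Lipschitz bound passes to the limit and excludes jumps in $\phi'$. ■

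The next proof interpolates through a smoothed maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2016). To obtain a relative error, we smooth each coordinate in proportion to its own standard deviation.

**Lemma 2** *Let $U=\sum_{i=1}^n\xi_i$, where the $\xi_i$ are i.i.d. centered vectors with $\|\xi_i\|_\infty\le1$, and let $g$ have the covariance of $U$. For $0<\delta\le1$,*

$$|EH(U+\mu)-EH(g+\mu)|\le\delta\,EH(g+\mu)+C\ell^3/\delta^2 .$$

**Proof** For $\zeta\in(0,1]$, put $T_j=2+\zeta s_j$, $e_j=\exp[(x_j-u)/T_j]$, $\Lambda=\sum_je_j$ and

$$\Psi(x)=\int_0^\infty(1-e^{-\Lambda})\,du .$$

Then $\Psi(x)=EH\big((x_j+T_j\gamma_j)_j\big)$ for independent standard Gumbel variables $\gamma_j$. Since $E\gamma_j>0$ and $E(\gamma_j-\ell)_+\le e^{-\ell}$,

$$H(x)\le\Psi(x)\le H(x+\ell\zeta s)+4\ell.\tag{3}$$

Let $Q_{jlq}(x)=\sup_{\|y\|_\infty\le1}|\partial_{jlq}\Psi(x+y)|$. Direct differentiation gives

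$$\partial_{jlq}(1-e^{-\Lambda})=\frac{e^{-\Lambda}}{T_jT_lT_q}\left[e_je_le_q-1_{j=l}e_je_q-(1_{j=q}+1_{l=q})e_je_l+1_{j=l=q}e_j\right].$$

A shift by $y$ changes each $e_j$ by a factor between $1/2$ and $2$. Also $\sum_qe_q/T_q=-\partial\Lambda/\partial u$. Therefore, for every $x$,

$$\sum_{j,l,q}T_jT_lQ_{jlq}(x)\le8\int_0^\infty e^{-\Lambda/2}(1+3\Lambda+\Lambda^2)\left(-\frac{\partial\Lambda}{\partial u}\right)du\le240.\tag{4}$$

Take $g$ independent of $U$, and put $U_t=\sqrt t\,U+\sqrt{1-t}\,g+\mu$. Let $\xi'$ be an independent copy of $\xi_1$. Gaussian integration by parts gives

$$\frac d{dt}E\Psi(U_t)=\frac n2\left\{t^{-1/2}E[\nabla\Psi(U_t)\cdot\xi_1]-E\nabla^2\Psi(U_t)[\xi',\xi']\right\}.$$

Expand both terms about $U_t'=U_t-\sqrt t\,\xi_1$, which is independent of $(\xi_1,\xi')$. The first order term has mean zero, and the second order terms cancel. The remainder is at most

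$$\sum_{j,l,q}nE|\xi_{1j}\xi_{1l}|\;EQ_{jlq}(U_t')\le\sum_{j,l,q}s_js_l\,EQ_{jlq}(U_t')\le240\zeta^{-2},$$

by (4). Hence $|E\Psi(U+\mu)-E\Psi(g+\mu)|\le240\zeta^{-2}$ for every $\mu$. Apply this at $\mu$ and at $\mu-\ell\zeta s$, and use (3):

$$EH(g+\mu-\ell\zeta s)-C(\ell+\zeta^{-2})\le EH(U+\mu)\le EH(g+\mu+\ell\zeta s)+C(\ell+\zeta^{-2}).$$

Take $\zeta$ to be a small constant times $\delta\ell^{-3/2}$ and apply Lemma 1(a). ■

**Lemma 3** *Let $\mathcal F$ be a Borel-parameterized family of functions $w(a-a')$, where each of $a,a'$ is a rule of the model or $a^*$. Let $\lambda\in[1/2,2]$, $\iota\in\{0,1\}$ and $\delta\in(0,1]$, and put $\Gamma=E\sup_{\mathcal F}[\lambda n^{-1/2}Gf+\iota Pf]_+$. Under Condition 1,*

$$\left|E\sup_{\mathcal F}[\lambda(P_n-P)f+\iota Pf]_+-\Gamma\right|\le\delta\Gamma+\frac{CL^3}{\delta^2n}.$$

*Moreover, there is a subfamily of size at most $e^{CL}$, not depending on $\lambda$, such that restricting to it changes $\Gamma$ by at most $CL/n$.*

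**Proof** Choose a subfamily of size at most $e^{CL}$ that matches each pair $(a,a')$ outside a set of probability at most $1/n$. Dudley's bound shows that restriction changes $\Gamma$ by at most $CL/n$.

The exceptional sets have at most $e^{CL}$ traces on any $n$ points. Let $A$ be the expected maximal number of observations in one of them. Symmetrization and the finite class maximal inequality give $A\le1+C\sqrt{AL}$, so $A\le CL$. Restriction therefore also changes the empirical expectation by at most $CL/n$.

Now apply Lemma 2 to the vectors with coordinates $\lambda(f-Pf)/8$, for which we may take $\ell\le CL$. ■

**Proof (Proposition 1)** Put $\sigma=n^{-1/2}$ and

$$F(\lambda)=E\sup_\theta[\lambda(P_n-P)f_\theta-R(\theta)]_+ .$$

Evaluation at $\hat\theta_n$ gives $F(\lambda)\ge\lambda D_n-R_n$, with equality at $\lambda=1$. Consequently

$$\frac{F(1)-F(1-\eta)}\eta\le D_n\le\frac{F(1+\eta)-F(1)}\eta.\tag{5}$$

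Let $\chi(\lambda)$ be the finite subfamily approximation to $M(\lambda\sigma)$ from Lemma 3. It is convex with $\chi(0)=0$. Put $A=\chi'(1)+1/n$. Lemma 1(b), applied to $n\chi$, shows that for $|\lambda-1|\le\eta$,

$$|\chi'(\lambda)-\chi'(1)|\le CL\eta A,\qquad \chi(\lambda)\le\lambda\chi'(\lambda)\le CA.$$

Set $e_n=L\eta A+L/(\eta^5n)$. By Lemma 3 with $\delta=L\eta^2$, both $F(\lambda)$ and $M(\lambda\sigma)$ lie within $C\eta e_n$ of $\chi(\lambda)$ on this interval. Thus (5) gives $|D_n-\chi'(1)|\le Ce_n$. For small enough $c_0$, rearranging yields

$$e_n\le C\left[L\eta D_n+L/(\eta^5n)\right].$$

We have also shown that

$$\left|\frac{M(\lambda'\sigma)-M(\lambda\sigma)}{\lambda'-\lambda}-D_n\right|\le Ce_n\quad\text{for }\lambda,\lambda'\in[1-\eta,1+\eta],\ \lambda'-\lambda\ge\eta/2.\tag{6}$$

Take $\lambda=1$ and $\lambda'=(1-\eta)^{-1/2}=1+\eta/2+O(\eta^2)$. Lemma 3, at sample sizes $n$ and $(1-\eta)n$, gives

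$$\left|I_{(1-\eta)n}-I_n-[M(\lambda'\sigma)-M(\sigma)]\right|\le C\eta e_n .$$

Combining this with (6) proves (1). ■

**Proof (Proposition 2)** Lemma 3 with $\delta=1/\log n$ gives $B_n\sim M(n^{-1/2})$. Inequality (6) does not require $\eta n$ to be an integer. Take $\eta=(\log n)^{-2}$ there, so that $e_n=o(D_n)$.

By convexity, the one-sided derivatives of $\lambda\mapsto M(\lambda n^{-1/2})$ on $[1-\eta/2,1]$ are all $D_n(1+o(1))$. Since $D_n\le2$, it follows that $M(t^{-1/2})=M(n^{-1/2})+O(1/n)\sim B_n$ for $t\in[n,n+1]$. Let $\psi(t)$ be $\sigma M'(\sigma)/M(\sigma)$ at $\sigma=t^{-1/2}$, using right derivatives. Then

$$\psi(t)=(1+o(1))(1+R_n/B_n)\quad\text{uniformly for }t\in[n,n+1].$$

Integrating $d\log M(t^{-1/2})=-\psi(t)\,dt/(2t)$ proves (a). It also shows that $R_n/B_n\to2\alpha-1$ implies regular variation with index $-\alpha$.

Conversely, regular variation of $B_n$ makes the convex functions $\lambda\mapsto M(\lambda\sigma)/M(\sigma)$ converge to $\lambda^{2\alpha}$ as $\sigma\downarrow0$. Their derivatives at one then converge, so $\psi\to2\alpha$. ■

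We use two facts about o-minimal structures (van den Dries 1998, Chapters 3, 6 and 7). A definable function of one variable is piecewise monotone and piecewise $C^2$, and so has one-sided limits in the extended reals. A definable family of nonempty sets admits a definable selection.

**Proof (Proposition 3)** Define $\tilde r$ from $\tilde R,\tilde d$ as $r$ is defined from $R,d$. It is definable, and

$$e^{-\eta}\tilde r(e^{-\eta}\rho)\le r(\rho)\le e^\eta\tilde r(e^\eta\rho).$$

Unless $r$ vanishes near zero, the definable function $\rho\tilde r'(\rho)/\tilde r(\rho)$ has a limit in $[0,\infty]$. Integration and the display show that $\beta$ exists and equals this limit. If $\beta<\infty$, then $\tilde r$ is regularly varying with index $\beta$, and

$$\limsup_{\rho\downarrow0}|\log(r/\tilde r)|\le(1+\beta)\eta.\tag{7}$$

Since $\eta$ is arbitrary, $r$ is also regularly varying with index $\beta$.

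The supremum of $\|f_\theta\|_{L_2(P)}$ over $\Theta(\rho)$ lies between $r(\rho)/2$ and $r(\rho)$. With $\sigma=n^{-1/2}$, this gives

$$\sup_{\rho>0}\left[\frac{\sigma r(\rho)}6-2\rho\right]\le M(\sigma)\le\sup_{\rho>0}\left[C\sqrt L\,\sigma r(\rho)-\rho\right]_++\frac{CL}n.\tag{8}$$

The lower bound uses $M(\sigma)\ge E[\sigma Gf_\theta-R(\theta)]_+$ for a single rule. The upper bound uses Gaussian tail bounds on the finite subfamily of Lemma 3.

Substituting $r(\rho)=\rho^{\beta+o(1)}$ gives $M(\sigma)=\sigma^{1/(1-\beta)+o(1)}$ when $\beta<1/2$. Otherwise $r(\rho)\le\rho^{1/2-o(1)}$, and $M(\sigma)\le\sigma^{2-o(1)}$. Lemma 3 transfers these bounds to $B_n$. Proposition 2(a) gives the logarithmic average. ■

**Proof (Proposition 4)** For (a) we may take $\Theta_1=\Theta$, so assume $H_0$. Put

$$u=u_n=\sup\{\rho:r(\rho)\ge\sqrt n\,\rho\}.$$

Then $u_n$ is regularly varying with index $-\alpha$, $r(u_n)\sim\sqrt n\,u_n$, and $L^3/n=o(u_n)$. Let $Z_{1n}=\sup_{\Theta_1}P_nf_\theta$, so that $\Delta_n=Z_n-Z_{1n}$. Since $r(0+)=0$, the null hypothesis implies $Z_{1n}\ge0$ almost surely. We show that $(Z_n,Z_{1n})/u_n$ converges in law and is uniformly integrable.

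*Localization.* Condition 3 and Dudley's bound give $E\sup_{\Theta(\rho)}|Gf_\theta|^2\le Cr(\rho)^2$. Fix $\beta'\in(\beta,1/2)$ and $t>1$. Use $(y-a)_+\le y^2/a$ on dyadic shells, followed by Potter's bound:

$$E\sup_{R(\theta)>tu}[n^{-1/2}Gf_\theta-R(\theta)]_+\le\sum_{i\ge0}\frac{Cr(2^{i+1}tu)^2}{n2^itu}\le Cu\,t^{2\beta'-1}.\tag{9}$$

For $\varepsilon\in(0,1)$, Dudley's bound also gives

$$n^{-1/2}E\sup\{|Gf_\theta-Gf_{\theta'}|:\theta,\theta'\in\Theta(3tu),\ d(\theta,\theta')\le\varepsilon r(u)\}\le C_t\sqrt\varepsilon\,u.\tag{10}$$

By Lemma 3 with $\delta=1$, both bounds hold with $P_n-P$ in place of $n^{-1/2}G$, up to a factor of two and an additive $o(u)$.

*Definable nets.* Consider the pseudometric

$$d_u(\theta,\theta')=|R(\theta)-R(\theta')|/u+d(\theta,\theta')/r(u).$$

For small $u$, both $\Theta(2tu)$ and $\Theta_1\cap\Theta(2tu)$ have $\varepsilon/2$-nets of a size $J=J(t,\varepsilon)$ that does not depend on $u$. Form $\tilde d_u$ in the same way from $\tilde R,\tilde d,\tilde r$. By (7), $|\tilde d_u-d_u|\le C_t\eta$ on $\Theta(3tu)$ for small $u$.

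Take $\eta$ small. In each model, consider the $J$-tuples of points with $\tilde R\le5tu/2$ that cover the model's points with $\tilde R\le3tu/2$ to within $3\varepsilon/4$ in $\tilde d_u$. These tuples form a nonempty definable family indexed by $u$. Select one definably for each model, and denote all the selected points by $\theta_i(u)$. They lie in $\Theta(3tu)$. In $d_u$, they cover the part of each model in $\Theta(tu)$ to within $\varepsilon$.

Replace $Z_n$ and $Z_{1n}$ by the positive parts of the maxima of $P_nf_\theta$ over the corresponding tuples. By the empirical versions of (9) and (10), the $L_1$ error divided by $u$ has upper limit at most

$$Ct^{2\beta'-1}+C_t\sqrt\varepsilon.\tag{11}$$

The finite maxima divided by $u$ are bounded in $L_2$. Since (11) can be made arbitrarily small, uniform integrability follows.

*Convergence.* The function $\tilde d_*(\theta)=\inf_{\rho>0}\sup_{\tilde R(\theta')\le\rho}\tilde d(\theta,\theta')$ is definable and lies within a factor $e^\eta$ of $\|f_\theta\|_{L_2(P)}$. The bounded definable functions

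$$\frac{\tilde R(\theta_i(u))}u,\qquad\frac{\tilde d_*(\theta_i(u))}{\tilde r(u)},\qquad\frac{\tilde d(\theta_i(u),\theta_l(u))}{\tilde r(u)}$$

converge as $u\downarrow0$. By polarization and (7), the mean and covariance of the vector $(P_nf_{\theta_i(u)}/u)_i$ are therefore eventually within $C_t\eta$ of fixed values, entry by entry.

The summands of this vector are bounded by $C/(nu)\to0$. The central limit theorem thus applies along any subsequence on which the mean and covariance converge. In a fixed dimension, Gaussian laws depend uniformly continuously on bounded means and covariances.

It follows that any two subsequential limit laws of $(Z_n,Z_{1n})/u_n$ have bounded Lipschitz distance at most a constant times (11), plus a term that vanishes with $\eta$ for fixed $t$ and $J$. Let $\eta\to0$, then $\varepsilon\to0$, then $t\to\infty$. All subsequential limits coincide. Call the limit $(Z,Z_1)$.

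Take $\rho$ to be a small fixed multiple of $u_n$ in (8). With Lemma 3 this shows $\liminf B_n/u_n>0$. Hence $B_n\sim u_nEZ$ with $EZ>0$. Proposition 2(b) now gives (a), and (b) holds with $\Delta=(Z-Z_1)/EZ$. ■

**Proof (Proposition 5)** (a) For $j\in\{m,m'\}$, $\bar B_j$ is the average of $Z_j$ over subsamples, minus $Z_n$. The subsample average of a statistic bounded by one has variance at most $1/\lfloor n/j\rfloor$. Uniform integrability and truncation, together with $B_n/B_j\to0$, give $\bar B_j/B_j\to_p1$.

We next show

$$u_nu_{m'}/u_m^2\to1.\tag{12}$$

Define $\tilde u(t)$ for real $t$ from $\tilde r$ as $u_n$ was defined from $r$. By (7), $\limsup|\log(u_n/\tilde u(n))|\le C\eta$. Put $\varphi(y)=\log\tilde u(e^y)$. Its first two derivatives are definable functions of $e^y$.

Thus $\varphi'\to-\alpha$, and $\varphi''$ is eventually monotone, of one sign and integrable. Hence $y\varphi''(y)\to0$. The second difference of $\varphi$ at $\log n$ with step $\log K=O(\sqrt{\log n})$ therefore tends to zero. Letting $\eta\to0$ proves (12).

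Since $\alpha>1/2$, Potter's bound gives $u_n/u_m=o(K^{-1/2})$. The truncation in $\hat s$ is therefore inactive with probability tending to one, and $\hat s=(1+o_p(1))B_n/B_m$. All three claims follow from this and Proposition 4(a).

(b) By the same variance bound, the subsample law of $\Delta_m/B_m$ converges weakly in probability to the law of $\Delta$. Thus $\hat s\hat q/B_n$ lies within $o_p(1)$ of the interval $[q,q']$ of $(1-\tau)$-quantiles of $\Delta$.

For $\epsilon>0$, the upper limit of the rejection probability is at most $P(\Delta\ge q+\epsilon/2)\le\tau$. If there are no atoms in $[q,\infty)$, then $P(\Delta\ge q)=P(\Delta>q')=\tau$. This proves the claim for $\epsilon=0$.

(c) Let $\Gamma_n\ge m^{-\gamma}$ be the utility gap. The variables $\Delta_m$ and $\bar B_m$ are nonnegative and have means $O(\Gamma_n)$. By Markov's inequality and $\hat s\le K^{-1/2}$, the critical value is $o_p(\Gamma_n)$.

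Let $a_1^*$ be a limiting optimal rule for the smaller model. Put $A_j=P_j[w(a^*-a_1^*)]$, which has mean $\Gamma_n$. Since $-A_m\le Z_m$,

$$E|A_m-\Gamma_n|=2E(\Gamma_n-A_m)_+\le2\Gamma_n+2B_m=O(\Gamma_n).$$

For an average of $m$ bounded i.i.d. variables, interpolation between first and fourth moments gives $\operatorname{sd}(A_m)\le2E|A_m-\Gamma_n|+C/m$. Hence $\operatorname{sd}(A_n)=O(\Gamma_n\sqrt{m/n})=o(\Gamma_n)$.

Finally, $\Delta_n\ge A_n-[\max_{\Theta_1}S_n-P_n(wa_1^*)]$. The bracket is nonnegative and has mean at most $C_2n^{-\gamma}=o(\Gamma_n)$. Thus $\Delta_n\ge\Gamma_n(1-o_p(1))$. ■

**Proof (Proposition 6)** Finite parameterized integrals of globally subanalytic functions are sums of products of such functions and their logarithms (Comte, Lion and Rolin 2000; Cluckers and Miller 2011). They are therefore definable in $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal (van den Dries and Miller 1994). Applying this to $S$ and $d^2$ proves (a).

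In (b), $a^*=\operatorname{sign}[h_0]$ almost everywhere, and

$$R(\theta)=\int_{\mathcal X}1\{a_\theta\ne a^*\}|h_0|v_1\,dx,\qquad d(\theta,\theta')^2=\int_{\mathcal X}1\{a_\theta\ne a_{\theta'}\}v_2\,dx,$$

for continuous positive functions $v_1,v_2$. Approximating these uniformly by polynomials gives Condition 2.

Let $\nu(t)$ be the volume of $\{x\in\mathcal X:|h_0(x)|\le t\}$. It is continuous, positive for $t>0$, and tends to zero with $t$. The cited representation and Puiseux expansion give $\nu(t)\sim Ct^\kappa|\log t|^l$, with $\kappa>0$ and an integer $l\ge0$.

For small $\rho$, define $t_\rho$ by $t_\rho\nu(t_\rho)=\rho$. Outside the band $\{|h_0|\le t\}$, a rule in $\Theta(\rho)$ differs from $a^*$ on a set of volume at most $C\rho/t$. Hence $r(\rho)^2\le C\nu(t_\rho)$. For a small constant $c_1$, the two rules $\operatorname{sign}[h_0\pm c_1t_\rho]$ belong to $\Theta(\rho)$ and give a lower bound of the same order. Thus $\beta=\kappa/(2+2\kappa)$.

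Now take $t=Ct_\rho/\varepsilon^2$ with $C$ large. Disagreement outside this band contributes at most $\varepsilon^2r(\rho)^2/2$ to $d^2$. By Potter's bound, the band has volume at most $C\varepsilon^{-2(\kappa+1)}r(\rho)^2$. Haussler's bound for the uniform measure on the band gives the covering in Condition 3. For $\rho$ bounded away from zero, it gives the covering directly. Proposition 4 completes the proof. ■

**Proof (Proposition 7)** Here $u_n$ is of order $n^{-2/3}$. Let $\xi_n(x)$ be the sample utility of the threshold rule $\operatorname{sign}(\cdot-x)$ minus that of $a^*$. As in Kim and Pollard (1990), $n^{2/3}\xi_n(x_0+yn^{-1/3})$ converges weakly, uniformly on compact sets, to $c_1W(y)-c_2y^2$ with $c_1,c_2>0$. A rule that starts at $-1$ and switches at $x_1\le\dots\le x_{2j+1}$ has gain $\sum_i(-1)^{i+1}\xi_n(x_i)$.

Take a rule in $\Theta(tu_n)$ and replace it by $a^*$ outside $\{|x-x_0|\le An^{-1/3}\}$. For large $n$ this adds no switches, because the rule already agrees with $a^*$ on a set of positive measure on each side of the band. It does not increase $R$, and it moves the rule by at most $C\sqrt{t/A}\,r(u_n)$ in $d$.

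By (9) and (10), confining the switches to the band therefore has a negligible effect on $(Z_n,Z_{1n})/u_n$ as $A\to\infty$. Brownian scaling then gives $n^{2/3}(Z_n,Z_{1n})\to_dc_3(\mathcal M_j,\mathcal M_0)$ for some $c_3>0$. Uniform integrability and Proposition 5(a) yield the stated limit.

The path $W(y)-y^2$ is almost surely nowhere monotone. Adding a suitable pair of switches to the left of its maximizer gives a strict improvement, so $\mathcal M_j>\mathcal M_0>0$.

To exclude atoms we use the differentiation argument of Bouleau and Hirsch (1991). Represent a limiting rule by the set $E$ on which it differs from $\operatorname{sign}(y)$. Its value is $\mathcal W(E)-2\int_E|y|\,dy$, where $\mathcal W$ is white noise.

Among these sets, the indicators of those with $\int_E|y|\,dy\le t$ form a compact subset of $L_2(\mathbb R)$, on which the integral is lower semicontinuous. The covering argument in Proposition 6 gives (9) and (10) for this family. So $\mathcal W$ is continuous on each such compact set, and the positive part of the supremum outside it tends to zero as $t\to\infty$. Both suprema are therefore attained, say at $E_j$ and $E_0$.

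Fix $x$ and $g\in L_2(\mathbb R)$. Along the line $\mathcal W+sg$, both suprema are convex in $s$. They are thus differentiable for almost every $s$, and their difference has derivative zero almost everywhere on its level set at $x$. By Fubini's theorem and the Cameron–Martin theorem, these statements hold at $s=0$ almost surely.

Hence $\int_{E_j}g=\int_{E_0}g$ almost surely on $\{\mathcal M_j-\mathcal M_0=x\}$. Taking $g$ in a countable dense set forces $E_j=E_0$ up to a null set on that event, which contradicts $\mathcal M_j>\mathcal M_0$. The event therefore has probability zero. ■
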